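# The Inference Complexity of Training Kernel Structural SVMs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General-purpose trainers for structural SVMs see their data only through loss-augmented inference, and their cost is usually measured in inference calls. We determine, up to logarithmic factors, how many calls are needed when kernels are used. Consider $N$ examples, regularization constant $C$, feature radius $R$ and precision $\epsilon$. Let $m=CR^2/\epsilon$, and let $\gamma$ be a known bound on the effective dimension of the kernel. For randomized algorithms that use inference as a black box, with all other computation free, the worst-case number of calls is

$$\tilde\Theta\left(\min\left\{m,\;N\gamma,\;N+\gamma+\sqrt{m\min\{N,\gamma\}}\right\}\right).$$

The new upper bounds come from two sampled cutting-plane algorithms that query at or near the mean of a Gibbs distribution on the cutting-plane model. The first uses only $\tilde O(\gamma)$ weight vectors, which is nearly optimal for every feature set under worst-case losses. The second matches the accelerated rate of proximal methods with ordinary inference alone, at an additive cost of $\tilde O(\gamma)$ calls.

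**Keywords:** Structured Prediction, Kernels, Cutting Planes, Oracle Complexity

## 1. INTRODUCTION

Structural SVMs [17] apply to any prediction problem for which a most violated output can be computed. This computation may involve parsing a sentence or aligning two proteins, so a trainer should request it as rarely as possible. Exact cutting-plane training [8] requests it for every example in every iteration. Yu and Joachims [19] showed that kernel models can instead be trained with cuts built from random samples. They identified better sampling schemes and fewer cuts as the two routes to further progress.

Existing guarantees leave open how far these routes lead. Stochastic methods need about $m=CR^2/\epsilon$ calls with any kernel [10, 11]. Localization methods need about $Nd$ calls in dimension $d$ [1]. Accelerated methods need about $N+\sqrt{Nm}$ calls, but they require a stronger form of inference [14, 15].

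We give algorithms and lower bounds that agree up to logarithmic factors for all values of $N$, $m$ and the effective dimension $\gamma$.

| Regime | Inference calls |
|---|---|
| $m\le N$ | $m$ |
| $\gamma\le N\le m\le \gamma N^2$ | $N+\sqrt{\gamma m}$ |
| $N\le\gamma\le m\le N\gamma^2$ | $\gamma+\sqrt{Nm}$ |
| $m\ge N\gamma\max\{N,\gamma\}$ | $N\gamma$ |

The two middle rows give polynomial savings. For example, if $\gamma=N^2$ and $m=N^3$, both classical bounds are $N^3$, while $\tilde O(N^2)$ calls suffice. The last row shows that at high precision no sampling scheme improves on exact cuts by more than logarithmic factors.

These results count inference calls, and we make no claim about running time. Like the center-of-gravity method, our algorithms use exact moments of log-concave distributions. The lower bounds concern black-box inference in feature spaces of unrestricted dimension.

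## 2. STRUCTURAL SVMS

Let the output space be finite, let $\Delta\ge0$ be the loss, and let $\delta\Psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y)$. These vectors lie in a Hilbert space $\mathcal H$, which we may take to be finite-dimensional. Its dimension enters none of our bounds. We divide the usual margin-rescaling objective by $C$.

**Optimization Problem 1.**

$$\min_w\;P(w)=\frac{\|w\|^2}{2C}+\frac1N\sum_{i=1}^N\xi_i(w),\qquad \xi_i(w)=\max_y\,[\Delta(y_i,y)-w\cdot\delta\Psi_i(y)].$$

Write $P^*$ for the minimum. An *$\epsilon$-solution* satisfies $P(w)\le P^*+\epsilon$. An *inference call* takes a pair $(i,w)$ and returns a *cut*, an affine function attaining the maximum in $\xi_i(w)$. Ties are broken by a fixed rule.

Assume $\|\delta\Psi_i(y)\|\le R$, and put $m=CR^2/\epsilon\ge2$ and $\Lambda=\ln(1+m)$. The *effective dimension* of a set of feature vectors is

$$\max_\pi\;\ln\det\Big(I+\frac C\epsilon\sum_\psi\pi_\psi\,\psi\psi^T\Big),\tag{1}$$

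where $\pi$ ranges over distributions on the set. It depends only on the kernel matrix, and is a version of the maximum information gain [16].

For the set $\{\delta\Psi_i(y)\}$, quantity (1) is at most $m$. It is at least $\Lambda$ if some vector has norm $R$. We therefore assume that an upper bound $\gamma\in[\Lambda,m]$ is given.

If all the vectors lie within distance $\delta$ of a $d$-dimensional subspace, Fischer's determinant inequality bounds (1) by

$$d\Lambda+C\delta^2/\epsilon.\tag{2}$$

## 3. RELATED WORKS

The 1-slack cutting-plane method makes $\tilde O(Nm)$ calls [8]. The sampled cuts of [19] can make this count independent of $N$. Stochastic subgradient descent with weighted averaging has expected error $O(CR^2/T)$ after $T$ calls [11], and block-coordinate Frank–Wolfe has a similar rate [10].

Faster rates are known for proximal or smoothed inference [14, 15]. Woodworth and Srebro [18] showed that $N+\sqrt{Nm}$ is the optimal order for proximal oracles, up to logarithms, when $N\le m$. Our Theorem 3 shows that ordinary inference reaches this rate with $\tilde O(\gamma)$ extra calls.

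Querying at a mean goes back to the center-of-gravity method [1]. The closest algorithm is that of Dong et al. [6], which also uses Gibbs means on outer approximations of the epigraphs. It needs $\tilde O(\sum_i d_i)$ calls when example $i$ depends on $d_i$ known coordinates. We assume no such structure. For a single function, dimension-free oracle bounds have also been given in terms of a shattering dimension [4].

The correction step in Section 4.2 follows the idea of Blackwell approachability [2]. Our main lower bound combines chain functions as in [18], links hidden in random components as in [5], and a simple form of the wall function of [3].

## 4. THE GIBBS CUTTING-PLANE ALGORITHMS

As in [17], we keep a working set $J_i$ of cuts for each example. Let $M_i\le\xi_i$ be their maximum. Let $P_J$ be the objective with $M_i$ in place of $\xi_i$, and let $P_J^*\le P^*$ be its minimum. Both algorithms share an outer loop, which returns only solutions certified by a duality gap.

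**Algorithm 1** Outer Loop

1. Initialize each $J_i$ with the cut at $w=0$. Set $\eta=CR^2$.
2. Repeat at most $12\lceil\log_2m\rceil$ times:
   - Set $w=\text{STAGE}(J,\eta)$, which also adds cuts to $J$.
   - Compute $P_J^*$, and compute $P(w)$ with $N$ calls.
   - If $P(w)-P_J^*\le\eta/2$, halve $\eta$.
   - If $\eta\le\epsilon$, return $w$.

Initially $P(0)-P_J^*\le CR^2/2$, so $P^*-P_J^*\le\eta$ holds throughout.

Within a stage we measure $w$ in units of $\sqrt{C\eta}$ and objective values in units of $\eta$. Since $\eta>\epsilon$, in these units:

- $C=1$;
- all slopes have norm at most $\sqrt m$;
- $\ln\det(I+\sum\pi_\psi\psi\psi^T)\le\gamma$ for every $\pi$.

A stage starts with $P^*-P_J^*\le1$. It *succeeds* if its output satisfies $P(w)\le P_J^*+1/2$.

For a parameter $\Gamma$, put $\beta=\Gamma/N$ and $p_0=\mathcal N(0,I/\Gamma)$. Define the Gibbs distribution and its potential by

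$$p(w)\propto p_0(w)\,e^{-\beta\sum_iM_i(w)}\propto e^{-\Gamma P_J(w)},\qquad \Phi=-\ln E_{p_0}\,e^{-\beta\sum_iM_i}.$$

Adding cuts can only raise $\Phi$, and we call the increase *progress*.

Orthogonally to the slopes in $J$, the distribution $p$ is a centered Gaussian. All weight vectors used below are therefore kernel expansions in those slopes, and they can be computed from the offsets and the Gram matrix of $J$. Throughout, $\kappa$ is a sufficiently large absolute constant.

### 4.1 A Uniform Sampling Algorithm

**Algorithm 2** STAGE with Uniform Sampling

1. Set $\Gamma=\lceil\kappa\gamma\Lambda\rceil$, $T=400\Gamma$ and $r=\min\{N,\lceil N/\Gamma+\sqrt{m/\Gamma}\,\rceil\}$.
2. For $t=1,\dots,T$:
   - Let $x_t$ be the mean of $p$.
   - Select each example independently with probability $r/N$.
   - Call inference at $x_t$ on the selected examples, and add their cuts.
3. Return $x_t$ for a uniformly random $t$.

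#### 4.1.1 Complexity per Stage

A stage uses $O(\Gamma)$ weight vectors. Its expected number of calls is

$$Tr=O\big(\min\{N\Gamma,\;N+\Gamma+\sqrt{\Gamma m}\}\big).$$

### 4.2 A Targeted Sampling Algorithm

Algorithm 2 looks for a single iterate at which the model is accurate on average over the examples. Our second algorithm never needs such an iterate. It finds a separate nearby point for each example that it visits, and it steers these points so that their displacements cancel over time. We assume $N\le m$ here.

Extend $p$ to the slack variables by setting $s_i=M_i(w)+e_i/\beta$, where the $e_i$ are independent standard exponential variables. The joint density is proportional to

$$p_0(w)\,e^{-\beta\sum_is_i}\prod_i\mathbf 1[s_i\ge M_i(w)].$$

It is log-concave. Adding cuts with progress $g$ conditions it on an event of probability $e^{-g}$.

Let $X_i=(w,s_i/\sqrt m)$ have mean $\mu_i$ and covariance $\Sigma_i$, and put $\sigma_i(u)=\sqrt{u^T\Sigma_iu}$. Let

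$$\mathcal E_i=\{(w,s/\sqrt m):s\ge\xi_i(w)\}$$

be the scaled epigraph. Accumulated displacements are measured by $\varphi(S)=\sqrt{\|S\|^2+1/N}$.

**Algorithm 3** STAGE with Targeted Sampling

1. Set $\Gamma=\lceil\kappa(\gamma\Lambda+\sqrt{Nm})\rceil$, $A=10^4$, $T=A\Gamma$, $\alpha=\sqrt N/\Gamma$ and $\tau=A\alpha$. Set $S_i=0\in\mathcal H\times\mathbb R$ for all $i$.
2. For $t=1,\dots,T$:
   - Record the mean $x_t$ of $p$ and the means $\mu_{t,i}=\mu_i$.
   - Put $u_i=\nabla\varphi(S_i)$, $c_i=\tau/(\tau+\sigma_i(u_i))$ and $\theta_t=N/\sum_ic_i^{-1}$.
   - Draw $i$ with probability $\pi_i=\theta_t/(Nc_i)$.
   - Set $Y=\text{VISIT}(i,u_i)$ and $S_i\leftarrow S_i+c_i(Y-\mu_{t,i})$.
3. Return $\bar x=\sum_t\theta_tx_t/\Theta$, where $\Theta=\sum_t\theta_t$.

**procedure** VISIT$(i,u)$

1. Using the current moments, put $Y=\mu_i-\Sigma_iu/(10\,\sigma_i(u))$. If $u=0$, put $Y=\mu_i$.
2. Call inference on example $i$ at the $w$-component of $Y$.
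3. If $Y\in\mathcal E_i$, return $Y$. Otherwise add the cut and go to step 1.

#### 4.2.1 Complexity per Stage

A stage makes $T$ calls, plus one for each added cut. Theorem 1 shows that the total is $O(\Gamma)$.

## 5. ANALYSIS OF THE ALGORITHMS

We first bound the total progress of a stage. We then show that an inaccurate output would require more progress than this. We use three standard facts.

**(F1)** [12] Suppose $p/p_0$ is log-concave and $f$ is $L$-Lipschitz. Then $\ln E_p\,e^{f-E_pf}\le L^2/(2\Gamma)$ and $\mathrm{Var}_p f\le L^2/\Gamma$.

**(F2)** [13] A real log-concave variable $V$ with mean 0 and variance 1 satisfies $\Pr(V>1/10)\ge1/e-1/10>1/4$ and $\Pr(|V|>t)\le e^{1-t}$.

**(F3)** If $U$ is concave and $p$ is log-concave, then $\Pr(U\ge EU)\ge1/e$.

For (F3), the function $G(t)=\Pr(U\ge t)$ is log-concave by Prékopa's theorem, and $G(U)$ stochastically dominates a uniform variable on $[0,1]$. Hence $\ln G(EU)\ge E\ln G(U)\ge-1$.

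### 5.1 Termination

**Lemma 1.** *Suppose $\Gamma\ge\kappa\gamma\Lambda$ and $|J_i|\le\Gamma^3$ for all $i$. If $x$ is the mean of $p$, then*

$$P_J^*\;\le\;\frac12\|x\|^2+\frac1N\sum_iE_pM_i\;\le\;\frac\Phi\G\;\le\;P_J^*+\frac18,\qquad\text{where }\G=\Gamma.$$

*Proof.* The first inequality is Jensen's. The Gibbs variational principle gives

$$\frac\Phi\Gamma=\min_q\Big\{\frac{KL(q\|p_0)}\Gamma+\frac1N\sum_iE_qM_i\Big\},$$

with the minimum attained at $q=p$. Since $KL(p\|p_0)\ge\Gamma\|x\|^2/2$, the second inequality follows.

For the third, let $B=\sum\pi_\psi\psi\psi^T$ maximize $\ln\det(I+B)$. As in the Kiefer–Wolfowitz theorem [9], first-order optimality gives, for every slope $\psi$,

$$\psi^T(I+B)^{-1}\psi\le\mathrm{tr}\big(B(I+B)^{-1}\big)\le\ln\det(I+B)\le\gamma.$$

Let $w_J$ minimize $P_J$, and take $q=\mathcal N(w_J,\Gamma^{-1}(I+B)^{-1})$. Then

$$KL(q\|p_0)\le\Gamma\|w_J\|^2/2+\gamma/2.$$

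Each cut has variance at most $\gamma/\Gamma$ under $q$, so the usual bound on a maximum of Gaussians gives

$$E_qM_i\le M_i(w_J)+\sqrt{6\gamma\ln\Gamma/\Gamma}.$$

For large $\kappa$, the errors $\gamma/(2\Gamma)$ and $\sqrt{6\gamma\ln\Gamma/\Gamma}$ sum to at most $1/8$. □

**Theorem 1.** *In each stage of either algorithm, the total progress is at most $2\Gamma$. A stage of Algorithm 3 adds at most $8\Gamma$ cuts.*

*Proof.* At the start of a stage, $\Phi/\Gamma\ge P_J^*\ge P^*-1$. As long as Lemma 1 applies, $\Phi/\Gamma\le P^*+1/8$. This bounds the progress.

A cut added by VISIT removes a halfspace containing $Y$, and $Y$ is within Mahalanobis distance $1/10$ of $\mu_i$. By (F2), this halfspace has probability at least $1/4$. The cut therefore makes progress at least $\ln(4/3)>1/4$.

By induction over the added cuts, each $J_i$ receives at most $400\Gamma$ cuts per stage under either algorithm. It thus receives $O(\Gamma\Lambda)$ cuts overall. For large $\kappa$ this is less than $\Gamma^3$, so Lemma 1 applies throughout. □

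### 5.2 Accuracy of Solution

For Algorithm 2, define the violations at the mean $x$ by

$$v_i=(\xi_i(x)-E_pM_i)_+,\qquad \bar v=\frac1N\sum_iv_i.$$

**Lemma 2.** *The progress $g$ of one iteration of Algorithm 2 satisfies $Eg\ge\min\{1,\bar v\}/21$.*

*Proof.* Let $U_i$ be the cut of example $i$ at $x$, minus $M_i$. This function is concave and $2\sqrt m$-Lipschitz, and it has mean $v_i$ whenever $v_i>0$. If $I$ is the selected set, then

$$e^{-g}=E_p\exp\Big(-\beta\sum_{i\in I}(U_i)_+\Big).$$

Put $Z_i=\mathbf 1[i\in I]\,v_i/r$ and $Z=\sum_iZ_i$, so that $EZ=\bar v$. Note that $\beta r\ge1$. Applying (F3) to the sum of the selected $U_i$ with $v_i>0$ gives

$$g\ge(1-e^{-Z})/e\ge\min\{1,Z\}/5.\tag{3}$$

This proves the lemma if $r=N$.

Otherwise $r^2\ge m/\Gamma$. For a selected $i$ with $v_i>0$, (F1) gives

$$e^{-g}\le E_p\,e^{-U_i/r}\le e^{2-Z_i}.$$

Together with (3), this implies $g\ge\max_iZ_i/11$. Consequently

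$$\sum_iZ_i\,\mathbf 1[Z-Z_i\le1]\;\le\;\min\{Z,\;1+\max_iZ_i\}\;\le\;16g.$$

Since $Z_i$ is independent of $Z-Z_i$, taking expectations gives $16\,Eg\ge\bar v\Pr(Z\le1)$. Inequality (3) also gives $5\,Eg\ge\Pr(Z>1)$. Adding the two proves the claim. □

**Theorem 2.** *With Algorithm 2 as its stage, Algorithm 1 returns an $\epsilon$-solution with probability at least $5/6$. It uses $O(\gamma\Lambda^2)$ weight vectors, and its expected number of inference calls is*

$$O\big(\Lambda^2\min\{N\gamma,\;N+\sqrt{\gamma m}\}\big).$$

*Proof.* Lemma 2 and Theorem 1 give $\sum_tE\min\{1,\bar v_t\}\le42\Gamma$. A random iteration therefore has $\bar v_t\le3/8$ with probability at least $1/2$.

By Lemma 1, $P(x_t)\le P_J^*+1/8+\bar v_t$, and later cuts only raise $P_J^*$. So each stage succeeds with probability at least $1/2$, given the past.

Only $\lceil\log_2m\rceil$ successes are needed, so Markov's inequality gives the stated probability. The counts follow from Section 4.1.1. □

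For Algorithm 3, we need to know how far a visit can move from the mean at which it starts.

**Lemma 3.** *Suppose VISIT$(i,u)$ makes total progress $g$ and returns $Y$. Put $D=Y-\mu_i$ and $\sigma=\sigma_i(u)$, using the moments before the visit. Then*

$$u\cdot D\le\sigma\Big(14g-\frac1{10}\Big),\qquad \|D\|\le3\sqrt{\frac{1+g}\Gamma}+2(1+g)\alpha.$$

*Proof.* Let $E'$ denote expectation after the visit. The visit conditions on an event of probability $e^{-g}$, so every random variable $V$ satisfies

$$E'V\le g+\ln Ee^V.\tag{4}$$

If $g=0$, the first claim holds by the choice of $Y$, and if $u=0$ it is trivial. Otherwise $g\ge1/4$. For $V=u\cdot(X_i-\mu_i)/(2\sigma)$, (F2) gives $Ee^V\le1+e$. By (4), the mean of $u\cdot X_i$ rises by at most

$$2\sigma\big(g+\ln(1+e)\big)\le\sigma(14g-1/10).$$

The offset of $Y$ from the new mean only decreases $u\cdot D$.

For the second claim, write $s_i=M_i(w)+e_i/\beta$ with the old $M_i$. By (4) and (F1), the means of $w$ and of $M_i(w)/\sqrt m$ each move by at most $\sqrt{2g/\Gamma}$. By (4) with $V=e_i/2$, and since $e_i\ge0$, the mean of $e_i$ moves by at most $2g+1$.

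By (F1), the offset of $Y$ from the new mean has length at most $\big(\sqrt{2/\Gamma}+1/(\beta\sqrt m)\big)/10$. Finally, $1/(\beta\sqrt m)\le\alpha$ because $N\le m$. Adding these bounds proves the claim. □

**Theorem 3.** *Let $N\le m$. With Algorithm 3 as its stage, Algorithm 1 returns an $\epsilon$-solution with probability at least $5/6$, using*

$$O\big(\gamma\Lambda^2+\Lambda\sqrt{Nm}\big)$$

*inference calls.*

*Proof.* The count follows from Theorem 1. As before, it suffices to show that a stage succeeds with probability at least $1/2$.

*The displacements stay small.* We have $\|\nabla\varphi\|\le1$ and $\nabla^2\varphi\preceq\sqrt N\,I$. Hence

$$\varphi(S+d)\le\varphi(S)+\nabla\varphi(S)\cdot d+H(\|d\|),\qquad H(z)=\min\{\sqrt N z^2/2,\;2z\}.\tag{5}$$

The function $H$ is increasing. It satisfies $H(a+b)\le2\sqrt Na^2+4b$, and $H(\pi z)\le\pi H(z)$ for $\pi\in[0,1]$. Lemma 3 thus gives

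$$H(\|D\|)\le26(1+g)\alpha.\tag{6}$$

Since $c_i\le1$ and $c_i\sigma_i(u_i)=\tau(1-c_i)$, a visit to $i$ increases $\sum_j\varphi(S_j)$ by at most

$$14\tau g-\frac\tau{10}(1-c_i)+26(1+g)\alpha.$$

The conditional mean of the selected $c_i$ is $\theta_t$. Sum over $t$, using $\sum_tg_t\le2\Gamma$ and $N\varphi(0)=\sqrt N$. This yields

$$E\sum_i\varphi(S_i)+\frac\tau{10}E(T-\Theta)\le\sqrt N+28\tau\Gamma+26\alpha(T+2\Gamma)\le55A\sqrt N.\tag{7}$$

Both terms on the left are nonnegative. In particular $E(T-\Theta)\le550\Gamma$, so $\Theta\ge T/2$ with probability at least $0.89$.

*Visits that were not made.* Let $D_{t,i}$ be the displacement that would result if $i$ were drawn at time $t$. It is determined by the state before the draw, and $\mu_{t,i}+D_{t,i}\in\mathcal E_i$. Define

$$V_i=\frac1N\sum_t\theta_tD_{t,i}.$$

Since $\pi_ic_i=\theta_t/N$, the partial sums of $S_i-V_i$ form a martingale. Its increment has norm at most $\|D_{t,i}\|$ if $i$ is drawn, and at most $\pi_i\|D_{t,i}\|$ otherwise.

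Apply (5) to this martingale. The linear terms have mean zero. The expected remainders at time $t$ total at most $2\sum_i\pi_iH(\|D_{t,i}\|)$, which is twice the expectation of $H(\|D\|)$ for the actual visit. By (6),

$$E\sum_i\varphi(S_i-V_i)\le\sqrt N+52\alpha(T+2\Gamma)\le55A\sqrt N.$$

With (7) this gives $E\sum_i\|V_i\|\le110A\sqrt N$. So with probability at least $0.89-0.25>1/2$,

$$\Theta\ge A\Gamma/2\qquad\text{and}\qquad\sum_i\|V_i\|\le440A\sqrt N.\tag{8}$$

*The average is accurate.* Write the $\theta$-weighted average of the $\mu_{t,i}$ as $(\bar x,\bar s_i/\sqrt m)$. By convexity of $\mathcal E_i$,

$$(\bar x,\bar s_i/\sqrt m)+NV_i/\Theta\in\mathcal E_i.$$

The function $(w,z)\mapsto\xi_i(w)-\sqrt m\,z$ is $\sqrt{2m}$-Lipschitz and nonpositive on $\mathcal E_i$. Therefore

$$\xi_i(\bar x)\le\bar s_i+\sqrt{2m}\,N\|V_i\|/\Theta.$$

Average over $i$, use $Es_i=E_pM_i+N/\Gamma$, and apply Lemma 1 at each $t$. On the event (8),

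$$P(\bar x)\le P_J^*+\frac18+\frac N\Gamma+\frac{880\sqrt{2Nm}}\Gamma\le P_J^*+\frac12.$$

The last step uses $\Gamma\ge\kappa\sqrt{Nm}\ge\kappa N$. □

## 6. LOWER BOUNDS

In this section an algorithm may be randomized and may call inference at any $w\in\mathcal H$. It knows $N,C,R,\epsilon$ and $\gamma$, and it must return an $\epsilon$-solution with probability at least $2/3$.

We rescale so that $C=\epsilon=1$ and $R=\sqrt m$. Any finite maximum of zero and affine functions with nonnegative offsets is a valid $\xi_i$: introduce one output for each affine function. The letter $c$ denotes small positive absolute constants.

### 6.1 Number of Weight Vectors

**Theorem 4.** *Let $\mathcal F$ be any finite set of vectors of norm at most $R$, with effective dimension $\gamma_0$. On problems with slopes in $\pm\mathcal F\cup\{0\}$ and worst-case losses, every algorithm needs at least $c\gamma_0/\Lambda^2-1$ distinct weight vectors. This holds even if it knows $\mathcal F$.*

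*Proof.* Let $K$ be the largest size of a subset $\{\psi_1,\dots,\psi_K\}\subseteq\mathcal F$ in which each vector is at distance at least $10\sqrt K$ from the span of the others.

If $\mathcal F$ has rank greater than $K$, take a $(K+1)$-subset of maximum volume. One of its members is within $10\sqrt{K+1}$ of the span of the other $K$. By maximality of the volume, so is every vector of $\mathcal F$. In either case (2) gives

$$\gamma_0\le K\Lambda+100(K+1).$$

The theorem is then trivial for $K\le1$, so assume $K\ge2$.

Draw $z\in\{\pm1\}^K$ uniformly, and give every example the function

$$\xi(w)=4+\max_j|\psi_j\cdot w-4z_j|.$$

The vectors of the dual basis have squared norm at most $1/(100K)$. Hence the shortest $w$ with $\psi_j\cdot w=4z_j$ for all $j$ has $E\|w\|^2\le0.16$. With probability at least $0.9$ we thus have $P^*\le4.8$, and then any 1-solution determines $z$.

Each new weight vector yields one of at most $4K$ replies. With $T$ weight vectors, the success probability is therefore at most $0.1+(4K)^T2^{-K}$. This forces $T\ge(K-1)/\log_2(4K)$. Since $K\le m$, the claim follows. □

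### 6.2 Number of Inference Calls

The next bound is the familiar cost of estimating a mean.

**Lemma 4.** *Every algorithm needs at least $c\min\{N,m\}-1$ calls.*

*Proof.* Let $n=\min\{N,\lfloor m/1000\rfloor\}$. We may assume $n\ge100$. Split the examples into $n$ nearly equal groups, and give each group an independent random sign. In one dimension, an example with sign $z_i$ has

$$\xi_i(w)=\max\{0,\;m-z_i\sqrt m\,w\}.$$

The effective dimension is $\Lambda$. The minimizer is $\sqrt m\,\bar z$, where $\bar z$ is the average sign. A 1-solution therefore estimates $\bar z$ to within $\sqrt{2/m}$.

After $n/2$ calls, at least $n/2$ signs are unseen, and each has weight at least $1/(2n)$ in $\bar z$. By the Littlewood–Offord–Erdős inequality [7], $\bar z$ then falls in any given open interval of length $1/n$ with probability at most $\sqrt{2/n}$. The success probability is at most $(2+3n/\sqrt m)\sqrt{2/n}<2/3$. □

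**Theorem 5.** *For $N\le m$, every algorithm needs at least $cQ_0-1$ calls on some problem of effective dimension at most $\gamma$, where*

$$Q_0=\frac1\Lambda\min\Big\{N\gamma,\;\sqrt{m\min\{N,\gamma\}}\Big\}.$$

The proof, given in the appendix, hides the links of several parallel chains among the examples.

### 6.3 The Complexity of Training

**Theorem 6.** *Let $N\ge1$, $m\ge2$ and $\Lambda\le\gamma\le m$, and put*

$$Q=\min\Big\{m,\;N\gamma,\;N+\gamma+\sqrt{m\min\{N,\gamma\}}\Big\}.$$

*On problems with $CR^2/\epsilon=m$ and effective dimension at most $\gamma$, $O(Q\Lambda^2)$ inference calls suffice to find an $\epsilon$-solution with probability $2/3$. At least $cQ/\Lambda^2-1$ calls are necessary.*

*Proof.* If $N>m$, then $Q=m$. The upper bound is that of stochastic subgradient descent [11], and the lower bound is Lemma 4.

Now let $N\le m$. The third term in $Q$ is at most $3m$, so the better of Theorems 2 and 3 gives the upper bound. To make the count in Theorem 2 a worst-case one, stop at six times its bound. This adds at most $1/6$ to the failure probability.

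For the lower bound, note that $Q\le N+\gamma+\Lambda Q_0$. Lemma 4 and Theorem 5 account for the first and last terms. For the middle term, apply Theorem 4 to $\lfloor\gamma\rfloor$ orthogonal vectors of squared norm $\lfloor\gamma\rfloor$. Their effective dimension is $\lfloor\gamma\rfloor\ln2$. □

For $\gamma\le N\le m$, Algorithm 2 is thus nearly optimal in weight vectors and in inference calls at the same time.

## 7. CONCLUSIONS

We have determined, up to logarithmic factors, the worst-case number of black-box inference calls needed to train a kernel structural SVM. Uniform sampling is enough when the examples outnumber the effective dimensions. In the opposite case, targeted sampling attains the proximal rate at an additive cost of $\tilde O(\gamma)$ calls.

The main open question is computational. Our algorithms save inference by replacing a quadratic program with the moments of a Gibbs distribution, and a cheaper choice of center with the same guarantees would be needed for practical use. The lower bounds also leave room for methods that exploit explicit low-dimensional features or a known factorization of the model.

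## APPENDIX

*Proof of Theorem 5.* Put $k=\lfloor c_0Q_0/N\rfloor$ for a small absolute constant $c_0$. If $k<100$, Lemma 4 proves the theorem. We therefore assume $k\ge100$, which also implies $m\ge100$.

Put $b=\lfloor\gamma/(3\Lambda k)\rfloor$ and $K=bk$. Since $k\le c_0\gamma/\Lambda$, we have $\gamma/(6\Lambda)\le K\le\gamma/(3\Lambda)$.

*Construction.* Fix a small $\delta>0$, and then a space $\mathcal H$ of sufficiently large dimension. Let $\rho$ be a polyhedral norm with $\|w\|/2\le\rho(w)\le\|w\|$.

Draw uniformly random orthonormal vectors $v_{a,j}$ for $1\le a\le b$ and $0\le j\le k$. Chain $a$ has links $\nu_{a,j}=v_{a,j-1}-v_{a,j}$ for $1\le j\le k$. Each link receives an independent uniform *owner* $o(a,j)\in\{1,\dots,N\}$. With $\lambda^2=100(k+1)/b$, define

$$h_i(w)=\lambda\Big[-\sum_av_{a,0}\cdot w+N\sum_{a,j}\max\big\{\delta\rho(w),\;\mathbf 1[o(a,j)=i]\,\nu_{a,j}\cdot w\big\}\Big],$$

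and set $\xi_i=\max\{0,\;m+h_i\}$. Ties in the inner maxima go to the first term.

*The instance is admissible.* For small $\delta$, every slope is within distance 1 of the span of the $b(k+1)\le2K$ chain vectors. By (2), the effective dimension is at most $2K\Lambda+1\le\gamma$.

By a Chernoff bound and $N\le m$, with probability at least $0.9$ no example owns more than $L=6K/N+6\Lambda$ links. A sum of at most $L$ distinct links has squared norm at most $2L$. On this event, every slope has squared norm

$$O\big(1+\lambda^2b+\lambda^2N^2L\big)=O\Big((Nk)^2\Big(\frac1N+\frac\Lambda K\Big)\Big)=O(c_0^2\,m).$$

This is at most $m$ when $c_0$ is small.

*Accurate solutions use every chain.* We have $P\ge P_0$, where

$$P_0(w)=\frac12\|w\|^2+m-\lambda\sum_av_{a,0}\cdot w+\lambda\sum_{a,j}(\nu_{a,j}\cdot w)_+.$$

The minimizer of $P_0$ is

$$w^\circ=\frac\lambda{k+1}\sum_{a=1}^b\sum_{j=0}^kv_{a,j},\qquad\|w^\circ\|^2=100.$$

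Indeed, all links are orthogonal to $w^\circ$, and giving link $j$ the multiplier $1-j/(k+1)$ produces the subgradient zero.

Moreover $P(w^\circ)\to P_0(w^\circ)$ as $\delta\to0$. By strong convexity, for small $\delta$ every 1-solution satisfies

$$\|w-w^\circ\|^2\le3.\tag{9}$$

*Links are found one at a time.* Consider the following game. Initially all the $v_{a,0}$ are revealed. The *frontier* of a chain is its first link with an unrevealed end. A call on example $i$ reveals that end for each frontier owned by $i$. The call is then answered as though the links that still have an unrevealed end had no owner.

Call $w$ *typical* if $|v\cdot w|\le\delta\|w\|/4$ for every chain vector $v$ that was unrevealed when $w$ was chosen. At a typical query, a link with both ends unrevealed has value at most $\delta\rho(w)$. Frontier links owned by other examples do not enter $h_i$. The answer in the game therefore equals the true answer.

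Given the history of the game, the unrevealed vectors are uniform in the orthogonal complement of the revealed ones. In sufficiently large dimension, the first $kN/100$ queries and the output are thus all typical with probability at least $0.99$.

When a link becomes the frontier, its owner is still uniform. With probability at least $1/2$ it then survives more than $N/2$ calls. Among the links of one chain that become the frontier within $n$ calls, at most $2n/N+1$ can survive that long. Hence the expected number of links found in that chain is at most $4n/N+2$.

For $n=kN/100$ this is at most $0.06k$. By Markov's inequality, with probability at least $0.86$, half or more of all chain vectors remain unrevealed.

On this event, the component of $w^\circ$ along the unrevealed vectors has squared norm at least 50. A typical output satisfying (9) has norm at most 12, so its coordinates along these vectors are at most $3\delta$ in absolute value. For small $\delta$ this contradicts (9).

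An algorithm making $kN/100$ calls therefore succeeds on the random instance with probability at most $0.15$. If it were correct on all admissible instances, it would succeed with probability at least $0.9\cdot2/3=0.6$. So more than $kN/100=\Omega(Q_0)$ calls are necessary. □
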